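\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\td}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\title{Global Observer Design for Inertial Navigation with Unknown Bounded GNSS Delay under a Sharp Excitation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial Navigation Systems (INS) aided by GNSS receive each position measurement after a delay that is usually not known.
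Existing observers with almost-global stability guarantees need this delay to be zero or given, while the filters that estimate it rely on linearisation.
This paper proposes a hybrid observer for attitude, velocity, position and delay that uses only continuous-time inertial and position measurements and a known interval, of any finite length, containing the delay.
The specific acceleration in the inertial frame is assumed to be bounded, uniformly continuous, and persistently different from its rotated and time-shifted copies.
Then, for all positive gains, the error converges exponentially from every initial estimate.
Bounded sensor errors and slow drift of the delay leave a proportional error, scaled by the vehicle's speed in the case of position.
The excitation condition reduces to the usual one when the delay is known.
It is also necessary: without it, no estimator both converges uniformly in its starting time and tolerates small position errors.
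\end{abstract}

\section{Introduction}

An Inertial Navigation System (INS) integrates the angular velocity and specific acceleration reported by an inertial measurement unit (IMU) to obtain the attitude, velocity and position of a vehicle.
The drift of this integration is commonly corrected with GNSS position.
A receiver, however, reports where the vehicle was a short time ago.
Commercial units lag by 50 to 300~ms, depending on the device and its operating mode \citep{delama2026}, and this amounts to several metres at flight speeds.
A convergence guarantee that presumes exact knowledge of the lag therefore depends on a separate calibration.

For undelayed position measurements, \citet[Theorem 4.1]{vangoor2023} gave an observer whose error is almost-globally asymptotically and locally exponentially stable when the specific acceleration in the inertial frame is persistently exciting.
They later extended the design to further sensors \citep{vangoor2025}.
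\citet{benahmed2024} obtained global exponential stability under uniform observability conditions by embedding the problem in a linear time-varying system, and \citet{berkane2026} gives a recent account of the area.
For a \emph{known} delay, \citet{khosravian2016} combined an observer with a predictor, \citet{hansen2017} designed a delay-compensating nonlinear INS observer, and \citet{vangoor2024} recovered almost-global asymptotic and local exponential stability.
An \emph{unknown} delay is usually appended to the state of an extended Kalman filter, a practice whose consistency problems were analysed by \citet{kelly2021}.
Recently, \citet{delama2026} derived an equivariant filter on the Galilean group that estimates the delay together with the navigation state and IMU biases, and \citet{kelly2026b} proposed a sliding window filter on the same group.
\citet{kelly2026a} and \citet{kelly2026c} showed how continuous symmetries of the delayed measurement model can make the delay unidentifiable.
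We know of no position-aided INS observer with a global, almost-global or semi-global convergence guarantee when the delay is unknown.

This paper extends the theorem of \citet{vangoor2023} to a delay that is only known to lie in an interval of length $\Delta$.
We take the specific acceleration in the inertial frame to be bounded and uniformly continuous, as their proof does, and introduce a condition called $\Delta$-excitation, which coincides with their hypothesis when $\Delta=0$.
Under this condition, Theorem~\ref{thm:observer} replaces almost-global asymptotic stability by a global exponential error bound.
The bound holds for all positive gains, which may be chosen without knowing the level or time scale of the excitation, and it accounts for bounded sensor errors and a drifting delay.
Theorem~\ref{thm:necessity} shows that no estimator can converge uniformly, with any tolerance to position errors, under a weaker condition.
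IMU biases are treated as disturbances and are not estimated.

The observer is that of \citet{vangoor2023} with a predictor, a gradient law for the delay, and a reset rule.
Several of its ingredients are borrowed.
Reducing attitude estimation to a fit of one constant rotation \citep{wahba1965} is standard in in-flight alignment \citep{wu2013}, and scanning candidate time offsets is standard in sensor calibration \citep{qiu2021}.
Testing a sequence of candidates until one is not falsified goes back to \citet{martensson1985} and \citet{fu1986}.
Discounted residuals are used to select and reset observers by \citet{chong2015} and \citet{petri2023}, and jumps are a known way around the topological obstruction to global attitude estimation \citep{berkane2016}.
The two steps specific to this work are a proof that the qualitative excitation condition implies a quadratic lower bound on the residual, and a rule that turns a search over the delay alone, one candidate at a time, into exact exponential convergence for every tuning.

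\section{Preliminaries}

The group of 3D rotations is denoted $\SO(3)$, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.
For $a \in \R^3$, the skew-symmetric matrix $a^\times$ is defined by $a^\times b = a \times b$.
All $a,b\in\R^3$ and $S \in \SO(3)$ satisfy
\begin{align}
(a\times b)^\times &= b a^\top - a b^\top, &
\tfrac12 (S - S^\top) &= (S - I_3) + \tfrac12 (S-I_3)^\top (S-I_3).
\label{eq:identities}
\end{align}
Following \citet{vangoor2023}, we call $f:[0,\infty)\to\R^3$ \emph{persistently exciting} if some $\mu,T>0$ satisfy $\int_t^{t+T} |b\times f(\tau)|^2 \td\tau \geq \mu$ for all $t \geq 0$ and all unit vectors $b$.

\subsection{Excitation with Respect to Rotations and Time Shifts}

A pair $(S,s) \in \SO(3)\times[0,\infty)$ is a \emph{symmetry} of a signal $f$ if $f(\tau+s) = S f(\tau)$ for all $\tau$.
The pair $(I_3,0)$ is called trivial.
Given $\Delta \geq 0$, we say that $f$ is \emph{$\Delta$-exciting} if, for each nontrivial $(S,s) \in \SO(3) \times [0,\Delta]$, there exist $\mu,T>0$ such that
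\begin{align}
\int_t^{t+T} |f(\tau+s) - S f(\tau)|^2 \td\tau \geq \mu \qquad \text{for all } t \geq 0.
\label{eq:excitation}
\end{align}
Both $\mu$ and $T$ may depend on $(S,s)$, and nothing is assumed about their behaviour near the trivial pair.

If $S$ is the rotation by an angle $\psi$ about the unit vector $b$, then $|f - Sf| = 2|\sin(\psi/2)|\,|b\times f|$.
Since the unit sphere is compact, a bounded signal is thus $0$-exciting exactly when it is persistently exciting.

\section{Problem Description}

The attitude $R\in\SO(3)$, velocity $v \in \R^3$ and position $p\in\R^3$ of the vehicle evolve for $t \geq 0$ according to
\begin{align}
\dot R &= R\Omega^\times, & \dot v &= Ra + g, & \dot p &= v,
\label{eq:system}
\end{align}
where $g$ is the known gravity vector and the inputs $\Omega, a$ are measurable and locally bounded.
Write $f := Ra$.
Two solutions with the same inputs have signals $f$ that differ by a constant rotation, so $\Delta$-excitation of $f$ is a property of the inputs.

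Let $\calD = [\delta_0,\delta_1] \subset [0,\infty)$ be a known interval and let $\Delta = \delta_1-\delta_0$.
The measurements are
\begin{align}
\Omega_m &= \Omega + n_\Omega, & a_m &= a + n_a, & y(t) &= p(t-\delta(t)) + n_y(t),
\label{eq:measurement}
\end{align}
where $y$ is available for $t\geq\delta_1$, the disturbances are measurable, and the unknown delay $\delta(t) \in \calD$ is Lipschitz with $|\dot\delta| \leq 1/2$.
The measurements have \emph{disturbance level} $\nu$ if
\begin{align*}
|n_\Omega|,\ |n_a|,\ |n_y| \leq \nu \quad\text{everywhere}, \qquad (1+|v|)\,|\dot\delta| \leq \nu \quad\text{almost everywhere}.
\end{align*}
Thus $\nu=0$ means exact sensors and a constant unknown delay, and the setting of \citet{vangoor2023} is $\nu=0$, $\calD=\{0\}$.

The goal is to estimate the current state $(R,v,p)$ and the delay.
We measure the error of an estimate by
\begin{align}
\calE := |\hat R - R| + |\hat v - v| + |\hat p - p - (\hat\delta-\delta) v| + |\hat\delta - \delta|.
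\label{eq:error}
\end{align}
The term $(\hat\delta-\delta)v$ is the displacement caused by a timing error, and separating it lets us avoid assuming a bound on the speed.
One always has $|\hat p - p| \leq (1+|v|)\calE$.
If $v$ is bounded or $\Delta = 0$, then $\calE$ is equivalent to $|\hat R - R| + |\hat v - v| + |\hat p - p| + |\hat\delta - \delta|$.

\subsection{Observer Architecture}

Let the observer start at a time $t_0 \geq \delta_1$, and fix $l_p,l_v,r>0$.
From time $t_0$, the position measurement drives the auxiliary state of \citet{vangoor2023},
\begin{align}
\dot p_Z &= v_Z + l_p x, & \dot v_Z &= g + l_v x, & x &:= y - p_Z.
\label{eq:gnss_filter}
\end{align}
From time $t_0-\delta_1$, the IMU drives a filter with the same poles,
\begin{align}
\dot{\bar R} &= \bar R\Omega_m^\times, & \dot z &= \zeta - l_p z, & \dot\zeta &= u - l_v z, & u &:= \bar R a_m,
\label{eq:imu_filter}
\end{align}
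whose initial state satisfies $\bar R \in \SO(3)$ and $|z|,|\zeta| \leq r$.
The last $\delta_1$ seconds of $(u,z,\zeta)$ are stored.
For $d\in\calD$, define
\begin{align*}
F_v(t,d) &:= \zeta(t-d) + \int_{t-d}^t u(\tau)\td\tau, &
F_p(t,d) &:= z(t-d) + d\,\zeta(t-d) + \int_{t-d}^t (t-\tau)u(\tau)\td\tau.
\end{align*}
Given states $\hat Q\in\SO(3)$ and $\hat\delta\in\calD$, whose dynamics are chosen in Section~\ref{sec:design}, the estimate is
\begin{align}
\hat R &= \hat Q\bar R, &
\hat v &= v_Z + \hat\delta g + \hat Q F_v(t,\hat\delta), &
\hat p &= p_Z + \hat\delta v_Z + \tfrac12\hat\delta^2 g + \hat Q F_p(t,\hat\delta).
\label{eq:output}
\end{align}
The initial values of $\hat Q,\hat\delta,v_Z,p_Z$ are unrestricted.
Hence every initial estimate $(\hat R,\hat v,\hat p,\hat\delta)$ with $\hat\delta\in\calD$ can be realised, even if $z$ and $\zeta$ start from zero.

Suppose that $f$ is bounded and $\nu\leq r$.
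From here on, $C$, the constants implied by $O(\cdot)$, and all named constants depend only on $(\Omega,a)$, $g$, $\calD$, $r$ and the design parameters, unless stated otherwise.
They do not depend on $t_0$, the initial conditions, the delay or the disturbances.
The polynomial $s^2+l_ps+l_v$ is Hurwitz, so $u,z,\zeta,\dot z,\dot\zeta,\ddot z$ are all $O(1)$.
In particular, $F_v$ and $F_p$ are uniformly bounded and uniformly Lipschitz in $d$.

The rotation $Q := R\bar R^\top$ satisfies
\begin{align}
\dot Q &= -R\, n_\Omega^\times \bar R^\top = O(\nu), & Qu &= f + Rn_a.
\label{eq:Q}
\end{align}
With $\theta = t-\delta(t)$, define the translational error $\xi = (\xi_p,\xi_v)$ and the parameter error $E$ by
\begin{gather*}
\xi_p := p(\theta) - p_Z(t) - Q(\theta)z(\theta), \qquad
\xi_v := v(\theta) - v_Z(t) - Q(\theta)\zeta(\theta), \\
E := |\hat Q - Q|^2 + (\hat\delta-\delta)^2 = |\hat R - R|^2 + (\hat\delta-\delta)^2.
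\end{gather*}
Then $x = Q(\theta)z(\theta) + \xi_p + n_y$.
The map $t\mapsto\theta$ is bi-Lipschitz, so the chain rule holds almost everywhere.
Using \eqref{eq:Q} and $|v(\theta)| \leq |v(t)| + C$ gives
\begin{align}
\dot\xi_p &= \xi_v - l_p\xi_p + O(\nu), & \dot\xi_v &= -l_v\xi_p + O(\nu).
\label{eq:xi}
\end{align}
These dynamics do not involve $\hat Q$ or $\hat\delta$.
Next, integrating \eqref{eq:system} from $\theta$ to $t$ yields
\begin{align*}
v &= v_Z + \delta g + QF_v(t,\delta) + \xi_v + O(\nu), \\
p &= p_Z + \delta v_Z + \tfrac12\delta^2 g + QF_p(t,\delta) + \xi_p + \delta\xi_v + O(\nu).
\end{align*}
Subtract \eqref{eq:output} and substitute $v_Z = v - \xi_v + O(1)$ to obtain
\begin{align*}
v - \hat v &= \xi_v + O(\sqrt E + \nu), &
p - \hat p + (\hat\delta-\delta)v &= \xi_p + \hat\delta\xi_v + O(\sqrt E+\nu).
\end{align*}
Therefore
\begin{align}
\calE^2 &\leq C(E + |\xi|^2+\nu^2), & E + |\xi|^2 &\leq C(\calE^2+\nu^2),
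\label{eq:equivalence}
\end{align}
and it remains to estimate the pair $(Q,\delta)$ in the compact set $\SO(3)\times\calD$.

\section{Observer Design}\label{sec:design}

Choose gains $c,k,\lambda,h>0$ and an irrational number $\varphi$.
Let $\hat x := \hat Q z(t-\hat\delta)$ and $e := x - \hat x$.
Between resets, $(\hat Q,\hat\delta)$ descends the gradient of $|e|^2$ and a scalar $\eta$ records the residual,
\begin{align}
\dot{\hat Q} &= c(\hat x\times e)^\times\hat Q, &
\dot{\hat\delta} &= \Proj\big(-k\, e^\top\hat Q\dot z(t-\hat\delta)\big), &
\dot\eta &= -\lambda\eta + |e|^2, \quad \eta(t_0)=0.
\label{eq:flow}
\end{align}
Here $\Proj$ returns zero when $\hat\delta$ is an endpoint of $\calD$ and the argument points out of $\calD$, and returns its argument otherwise.
No measurement is differentiated, since $\dot z = \zeta - l_p z$.

In parallel, the observer runs consecutive \emph{trials} $j=0,1,\dots$, the first of which begins at $t_0$.
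Trial $j$ begins at $t_j$ and tests the candidate delay $d_j := \delta_0 + \Delta\,(j\varphi - \lfloor j\varphi\rfloor)$.
Its threshold and cost are
\begin{align}
w_j(t) &:= h\,\mathrm{e}^{-\lambda(t-t_j)}, &
J_j(t,P) &:= \int_{t_j}^t \mathrm{e}^{-\lambda(t-\tau)} |x(\tau) - Pz(\tau-d_j)|^2\td\tau.
\label{eq:trial}
\end{align}
Let $P_j(t)$ be any minimiser of $J_j(t,\cdot)$ over $\SO(3)$, and let $J_j^*(t)$ be the minimum.
Two rules apply during trial $j$, in the order listed if both are triggered at once.
\begin{itemize}
\item[(R1)] When $\eta$ reaches $w_j$, \emph{reset} $(\hat Q,\hat\delta,\eta)$ to $(P_j(t),d_j,0)$.
\item[(R2)] When $J_j^*$ reaches $w_j$, end the trial and set $t_{j+1}=t$.
\end{itemize}
If trial $j$ never ends, then $t_{j+1}=\infty$ and $[t_j,t_{j+1}]$ means $[t_j,\infty)$.
The states $\hat Q,\hat\delta,\eta$ are taken to be right-continuous.
The resets of trial $j$ lie in $(t_j,t_{j+1}]$, and the rules enforce
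\begin{align}
\eta \leq w_j \quad\text{and}\quad J_j^* \leq w_j \qquad\text{on } [t_j,t_{j+1}].
\label{eq:invariant}
\end{align}

A trial is computed recursively.
Indeed, $J_j(t,P) = m - 2\tr(P^\top M)$, where $m$ and $M$ start from zero at $t_j$ and obey $\dot m = -\lambda m + |x|^2 + |z(t-d_j)|^2$ and $\dot M = -\lambda M + x\,z(t-d_j)^\top$.
A singular value decomposition $M = U\Sigma W^\top$, in decreasing order, provides the minimiser $U\diag(1,1,\det(UW^\top))W^\top$ \citep{markley1988}.

\begin{theorem}\label{thm:observer}
Let the system \eqref{eq:system} have measurements \eqref{eq:measurement}, and suppose that $f=Ra$ is bounded, uniformly continuous and $\Delta$-exciting.
Define the observer by \eqref{eq:gnss_filter}--\eqref{eq:output}, \eqref{eq:flow}, \eqref{eq:trial}, (R1) and (R2), with any $l_p,l_v,c,k,\lambda,h,r>0$ and any irrational $\varphi$.
Then there exist $K,\rho>0$ such that the following hold for every starting time $t_0\geq\delta_1$, every initial estimate, and every disturbance level $\nu\leq r$.
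\begin{enumerate}
\item The solution exists for all $t\geq t_0$, with finitely many trials and resets in each bounded interval.
\item The error \eqref{eq:error} satisfies
\begin{align}
\calE(t) \leq K\big(\mathrm{e}^{-\rho(t-t_0)}\calE(t_0) + \nu\big) \qquad\text{for all } t\geq t_0.
\label{eq:main}
\end{align}
In particular, if $\nu=0$, then $\hat R-R$, $\hat v-v$, $\hat p-p$ and $\hat\delta-\delta$ converge exponentially to zero.
\item If $\nu=0$ and $\Delta>0$, then for all $\delta$ outside a Lebesgue null set depending only on $\calD$ and $\varphi$, the total number of resets is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
We first fix the notation shared with the appendix, where four supporting lemmas are proved.
By \eqref{eq:xi}, there is a constant $\sigma\in(0,\lambda/2]$ such that $|\xi|^2 \leq CB$, where
\begin{align*}
\beta(t) &:= |\xi(t_0)|^2\mathrm{e}^{-\sigma(t-t_0)}, & B &:= \beta+\nu^2.
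\end{align*}
Note that $B(t) \leq B(\tau) \leq \mathrm{e}^{\sigma(t-\tau)}B(t)$ for $\tau\leq t$.
Since $x = Q(\theta)z(\theta)+\xi_p+n_y$, and $Q$ and $\delta$ vary at rate $O(\nu)$,
\begin{align}
|x(\tau) - Q(t)z(\tau-\delta(t))|^2 \leq C\big(B(\tau) + \nu^2(t-\tau)^2\big) \qquad\text{for all } t,\tau\geq t_0.
\label{eq:regression}
\end{align}
Taking $\tau=t$ shows that $|e|^2 \leq C(E+B)$.
Define
\begin{align*}
N := E+\eta+\beta.
\end{align*}
As $E$ is bounded and $\eta\leq h$, one always has $N\leq C+\beta$.

\medskip\noindent\underline{Proof of item 1}):
The signals $x$ and $z$ and the trials do not depend on $(\hat Q,\hat\delta,\eta)$, and $x$ is bounded along each solution by \eqref{eq:regression}.
Before projection, the right-hand side of \eqref{eq:flow} is measurable in time and Lipschitz in the state.
The projection is the reflection map of an interval, which is Lipschitz in the supremum norm \citep{kruk2007}, so Picard iteration provides a unique solution between resets.
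The integrand of $J_j$ is bounded, so all trials last at least some $\tau_{\min}>0$ that depends on the solution.
Between two resets, $\eta$ must grow at a bounded rate from zero to at least $h\,\mathrm{e}^{-\lambda(t-t_0)}$.
Hence resets cannot accumulate in finite time.

\medskip\noindent\underline{Proof of item 2}):
Let $\nu_0$ be as in Lemma~\ref{lem:excitation}, let $\varepsilon_0,\alpha,K_0$ be as in Lemma~\ref{lem:local}, and let $K_1$ be as in Lemma~\ref{lem:trial}.
We will prove that
\begin{align}
N(t) \leq C\big(\mathrm{e}^{-\alpha(t-t_0)/2}N(t_0)+\nu^2\big).
\label{eq:goal}
\end{align}
This implies \eqref{eq:main} with $\rho=\alpha/4$, by \eqref{eq:equivalence}, the bound $|\xi|^2\leq CB$, and $N(t_0) = E(t_0)+|\xi(t_0)|^2$.
The statement about $\hat p-p$ then follows because $|v|$ grows at most linearly.

\emph{Step 1: Resets preserve local convergence.}
We claim that there are $\varepsilon_1>0$ and $\nu_1\in(0,\nu_0]$ such that, if $\nu\leq\nu_1$ and $N(t_i)\leq\varepsilon_1$ at the beginning of some trial $i$, then
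\begin{align}
N(t) \leq C\big(\mathrm{e}^{-\alpha(t-t_i)/2}N(t_i)+\nu^2\big) \qquad\text{for all } t\geq t_i.
\label{eq:step1}
\end{align}
Require $\varepsilon_1+\nu_1^2\leq\varepsilon_0$ and set $G(t) := \mathrm{e}^{-\alpha(t-t_i)}N(t_i)+\nu^2$, so that $B\leq G$ for $t \geq t_i$.
If there is no reset after $t_i$, Lemma~\ref{lem:local} proves the claim.
Otherwise, let $t'>t_i$ be the first one, and let $j\geq i$ be its trial.
Lemma~\ref{lem:local} gives $N\leq K_0G$ on $[t_i,t')$, and therefore
\begin{align}
h\,\mathrm{e}^{-\lambda(t'-t_i)} \leq w_j(t') = \lim_{t\uparrow t'}\eta(t) \leq K_0G(t') \leq K_0(\varepsilon_1+\nu_1^2).
\label{eq:dwell}
\end{align}
Since $\alpha<\lambda$, it follows that $w_j(t)\leq K_0G(t)$ for $t\geq t'$.
Lemma~\ref{lem:trial} bounds $N$ for the rest of trial $j$, however many further resets it contains.
With $K_2 := K_1(K_0+1)$, we obtain
\begin{align}
N\leq K_2G \qquad\text{on } [t_i,t_{j+1}].
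\label{eq:stage}
\end{align}
This proves the claim if $t_{j+1}=\infty$.
Choose $\varepsilon_1$ and $\nu_1$ so small that \eqref{eq:dwell} forces $K_2\mathrm{e}^{-\alpha(t'-t_i)/2}\leq\frac12$, and so that $2K_2\nu_1^2\leq\varepsilon_1$.
If $t_{j+1}<\infty$, then
\begin{align*}
N(t_{j+1}) \leq \tfrac12\mathrm{e}^{-\alpha(t_{j+1}-t_i)/2}N(t_i) + K_2\nu^2 \leq \varepsilon_1,
\end{align*}
so the argument can be repeated from $t_{j+1}$.
By induction, each time $t_l$ from which it is repeated satisfies $N(t_l)\leq \mathrm{e}^{-\alpha(t_l-t_i)/2}N(t_i)+2K_2\nu^2$.
These times do not accumulate.
Applying \eqref{eq:stage} from each of them, or Lemma~\ref{lem:local} if no reset remains, proves \eqref{eq:step1}.

\emph{Step 2: Every solution reaches the local region.}
Fix $\varepsilon>0$ with $K_1(3K_1+2)\varepsilon\leq\varepsilon_1$ and $\bar w := 3K_1\varepsilon<h$.
Any $L$ consecutive multiples of $\varphi$ form a translate of the first $L$ on the circle $\R/\mathbb{Z}$, and their largest gap tends to zero as $L\to\infty$.
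We can therefore fix $L$ such that every point of $\calD$ is within $\sqrt\varepsilon/2$ of one of any $L$ consecutive candidates.
Define
\begin{align*}
H &:= \lambda^{-1}\log(h/\bar w), & T_1 &:= (L+1)H, & \nu_2 &:= \min\{\nu_1,\ \sqrt\varepsilon,\ \sqrt\varepsilon/(2T_1)\},
\end{align*}
and suppose that $\nu\leq\nu_2$.
Let $t_a\geq t_0$ be the first time at which $\beta\leq\varepsilon$, so that $B\leq2\varepsilon$ from then on.

There exist $j$ and $t_b\in[t_a,t_a+T_1]\cap[t_j,t_{j+1}]$ with $w_j(t_b)\leq\bar w$.
If not, the trial in progress at $t_a$ ends before $t_a+H$, and each of the next $L$ trials lasts less than $H$.
These $L$ trials all end in $[t_a,t_a+T_1]$, and one of them satisfies
\begin{align*}
|d_j-\delta(t_{j+1})| \leq |d_j-\delta(t_a)| + \nu T_1 \leq \sqrt\varepsilon.
\end{align*}
Lemma~\ref{lem:trial} then gives $w_j(t_{j+1})\leq3K_1\varepsilon=\bar w$, a contradiction.

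For such $j$ and $t_b$, and for $t\in[t_b,t_{j+1}]$, Lemma~\ref{lem:trial} yields
\begin{align*}
N(t) \leq K_1\big((3K_1+1)\varepsilon\,\mathrm{e}^{-\sigma(t-t_b)}+\nu^2\big) \leq \varepsilon_1.
\end{align*}
If $t_{j+1}$ is finite, Step 1 applies from that time.
In either case,
\begin{align}
N(t)\leq C\big(\mathrm{e}^{-\alpha(t-t_b)/2}+\nu^2\big) \qquad\text{for all } t\geq t_b.
\label{eq:step2}
\end{align}

\emph{Step 3: The global bound.}
If $\nu>\nu_2$, then \eqref{eq:goal} follows from $N\leq C+\beta \leq C\nu^2/\nu_2^2+\beta$.
If $\nu\leq\nu_2$ and $N(t_0)\leq\varepsilon_1$, it is \eqref{eq:step1} with $i=0$.
In the remaining case, either $t_a=t_0$ and $N(t_0)>\varepsilon$, or $\beta(t_a)=\varepsilon$.
Both give $\mathrm{e}^{-\sigma(t_a-t_0)}N(t_0)\geq\varepsilon$, and hence
\begin{align*}
\mathrm{e}^{-\alpha(t_b-t_0)/2}N(t_0) \geq \varepsilon\,\mathrm{e}^{-\sigma T_1}.
\end{align*}
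The right-hand side is a positive constant.
Thus \eqref{eq:goal} follows from $N\leq C+\beta$ for $t\leq t_b$, and from \eqref{eq:step2} for $t\geq t_b$.

\medskip\noindent\underline{Proof of item 3}):
By the Borel--Cantelli lemma, almost every $\delta\in\calD$ differs from all the $d_j$ and satisfies $|d_j-\delta|\geq j^{-2}$ for large $j$.
A reset at time $t$ in trial $j$ sets $\hat\delta=d_j$, so \eqref{eq:main} gives
\begin{align*}
|d_j-\delta| \leq K\calE(t_0)\mathrm{e}^{-\rho(t-t_0)} \leq K\calE(t_0)\mathrm{e}^{-\rho j\tau_{\min}}.
\end{align*}
For such $\delta$, only finitely many trials can contain a reset, and the first inequality bounds the reset times in each of them.
Item 1 now shows that the number of resets is finite.
\end{proof}

\begin{remark}
Let $\calD=\{0\}$ and $\nu=0$.
Differentiating \eqref{eq:output} between resets gives exactly the observer of \citet{vangoor2023}, with attitude correction $c(\hat p-p_Z)\times(p-p_Z)$, and the excitation hypothesis is also theirs.
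In this case, Theorem~\ref{thm:observer} shows that adding the resets removes the exceptional initial conditions and makes the exponential bound global.
Their restriction $l_v<l_p^2/4$ is not needed.
\end{remark}

We now show that the excitation condition cannot be weakened.
Fix the inputs $(\Omega,a)$.
An \emph{estimator} is any rule that produces $(\hat R(t),\hat p(t))$ from $t_0$, $t$, the exact inputs and the record of $y$ on $[t_0,t]$.
Call it \emph{uniformly convergent} if, for all $\varepsilon,r_0>0$, there exist $T,\nu>0$ such that $|\hat R-R|+|\hat p-p|\leq\varepsilon$ at time $t_0+T$.
This is required for every $t_0\geq\delta_1$, every solution of \eqref{eq:system} with $|p(t_0)|+|v(t_0)|\leq r_0$, every constant delay in $\calD$, and every position disturbance with $|n_y|\leq\nu$.
The definition asks for neither a rate nor an estimate of the delay.

\begin{theorem}\label{thm:necessity}
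Suppose that $f$ is bounded and uniformly continuous.
Then a uniformly convergent estimator exists if and only if $f$ is $\Delta$-exciting.
\end{theorem}

\begin{proof}
If $f$ is $\Delta$-exciting, start the observer with $z,\zeta,p_Z,v_Z$ equal to zero.
Then $\calE(t_0)\leq C(1+r_0)$ and $|v(t_0+T)|\leq r_0+CT$.
The constants in Theorem~\ref{thm:observer} are common to all solutions with the given inputs, so the error at $t_0+T$ is at most $C(1+r_0+T)\big((1+r_0)\mathrm{e}^{-\rho T}+\nu\big)$.
It suffices to choose $T$ large and then $\nu$ small.

Conversely, suppose that a nontrivial $(S,s) \in \SO(3)\times[0,\Delta]$ violates \eqref{eq:excitation} for every choice of constants.
Given $T,\nu>0$, there is then a time $t_*\geq0$ with
\begin{align*}
\int_{t_*}^{t_*+T+\delta_1}|f(\tau+s)-Sf(\tau)|^2\td\tau \leq \nu^2/T^3.
\end{align*}
Let $t_0=t_*+\delta_1$ and consider two solutions with the given inputs.
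The first has attitude $R$, delay $\delta_0$, $p(t_0)=0$ and $v(t_0)=\pm\eb_1$, and its exact output is $y(t)=p(t-\delta_0)$.
The second has attitude $SR$, delay $\delta_0+s$ and position $p'$, chosen so that $y'(t):=p'(t-\delta_0-s)$ has the same value and derivative as $y$ at $t_0$.
Both solutions satisfy the initial bound for some $r_0$ that depends only on $\delta_1$, $g$ and $\sup|f|$.
Since
\begin{align*}
\ddot y(t)-\ddot y'(t) = f(\tau+s)-Sf(\tau), \qquad \tau=t-\delta_0-s,
\end{align*}
the Cauchy--Schwarz inequality gives $|y-y'|\leq\nu$ on $[t_0,t_0+T]$.
Thus $y$ is an admissible record for both solutions, and an estimator returns the same value for both.

If $S\neq I_3$, the two attitudes are at distance $|S-I_3|$.
If $S=I_3$, then $s>0$.
Changing $v(t_0)$ from $-\eb_1$ to $\eb_1$ adds $2(t-t_0)\eb_1$ to $p(t)$ and $2(t+s-t_0)\eb_1$ to $p'(t)$, so one of the two signs gives $|p'-p|\geq s$ at $t_0+T$.
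In both cases the separation has a positive lower bound independent of $T$ and $\nu$, and uniform convergence fails for any $\varepsilon$ below half of that bound.
\end{proof}

\section{Examples}

The following examples are analytic, and take $g=9.81\eb_3$.
The mean square of a nonzero trigonometric polynomial over $[t,t+T]$ has a positive limit as $T\to\infty$, uniformly in $t$.
Hence a trigonometric polynomial $f$ is $\Delta$-exciting exactly when it has no nontrivial symmetry with $s\leq\Delta$.

\paragraph{A steady turn.}
Let $f(t)=\exp(t\omega^\times)f(0)$ with $\omega\times f(0)\neq0$.
This signal is persistently exciting, but $(\exp(s\omega^\times),s)$ is a symmetry for every $s \geq 0$.
By Theorem~\ref{thm:necessity}, persistence of excitation alone is insufficient for every $\Delta>0$.

\paragraph{A trajectory that admits any delay interval.}
The simulation of \citet{vangoor2023} has $R=\exp(t\eb_3^\times)$ and $\ddot p=2R\eb_1-\frac34p$, starting from rest at the origin.
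Identify the horizontal plane with $\mathbb{C}$ and let $\gamma=\sqrt3/2$.
Then
\begin{align*}
p(t) = -8\mathrm{e}^{\mathrm{i}t} + 4(1+\gamma^{-1})\mathrm{e}^{\mathrm{i}\gamma t} + 4(1-\gamma^{-1})\mathrm{e}^{-\mathrm{i}\gamma t}.
\end{align*}
If $(S,s)$ is a symmetry of $f=\ddot p-g$, then $S$ fixes the mean $-g$, so it is a rotation by some angle $\psi$ about the vertical.
Comparing frequencies gives $\mathrm{e}^{\mathrm{i}\psi}=\mathrm{e}^{\mathrm{i}s}=\mathrm{e}^{\mathrm{i}\gamma s}=\mathrm{e}^{-\mathrm{i}\gamma s}$.
Since $\gamma$ is irrational, $s=0$ and $S=I_3$.
Theorem~\ref{thm:observer} therefore applies for every bounded interval $\calD$.

\paragraph{The resets cannot be omitted.}
Let $R\equiv I_3$ and $p^\varepsilon(t)=(\sin t,\ \sin2t,\ \varepsilon\sin(t/2))$.
For a symmetry of $f^\varepsilon=\ddot p^\varepsilon-g$, the mean gives $S\eb_3=\eb_3$, frequency $1$ gives $s\in\pi\mathbb{Z}$, and frequency $2$ then gives $S\eb_2=\eb_2$.
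Thus $S=I_3$, with $s\in2\pi\mathbb{Z}$ if $\varepsilon=0$ and $s\in4\pi\mathbb{Z}$ if $\varepsilon>0$.
Take $\varepsilon>0$, $\calD=[0,3\pi]$, $\delta=0$ and exact sensors, so that Theorem~\ref{thm:observer} applies.

The same measurements are produced by $p^0$ with delay $2\pi$ and disturbance level $\varepsilon$.
Disable (R1), and apply Lemma~\ref{lem:local} to $p^0$ with the interval $[2\pi-1,2\pi+1]$.
For any gains and sufficiently small $\varepsilon$, there is a nonempty open set of initial estimates for which $|\hat\delta-2\pi|<1$ for all time.
The projection is inactive on these solutions, so they also solve \eqref{eq:flow} for $\calD=[0,3\pi]$.
The gradient law alone is therefore not even almost-globally convergent.

\section{Conclusion}

We have extended the position-aided INS observer of \citet{vangoor2023} to a GNSS delay that is only known to lie in a bounded interval.
When the specific acceleration in the inertial frame is bounded and uniformly continuous, $\Delta$-excitation gives global exponential convergence for all positive gains, and its failure rules out every uniformly convergent estimator.
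The analysis is in continuous time, and the constants $K$ and $\rho$ come from a compactness argument and are not explicit.
Bias estimation and a numerical comparison with stochastic filters are not addressed.

\section*{Appendix}

The lemmas use the hypotheses of Theorem~\ref{thm:observer} and the notation fixed at the start of its proof.
The first converts the qualitative condition \eqref{eq:excitation} into a quadratic bound.
The reason this is possible is that an infinitesimal symmetry integrates to a finite one.

\begin{lemma}\label{lem:excitation}
There exist $T,\mu,\nu_0>0$ such that, if $\nu\leq\nu_0$, then
\begin{align*}
\int_t^{t+T}|Pz(\tau-d)-P'z(\tau-d')|^2\td\tau \geq \mu\big(|P-P'|^2+(d-d')^2\big)
\end{align*}
for all $t\geq t_0$, $P,P'\in\SO(3)$ and $d,d'\in\calD$.
\end{lemma}

\begin{proof}
The signal $z$ is computed from the IMU alone, so we may fix one solution of \eqref{eq:system} with the given inputs.
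Suppose that the statement is false.
For each $n \geq 1$, take a counterexample with $T=2n$ and $\mu=\nu_0=1/n$, ordered so that $d\leq d'$.
Each counterexample has its own starting time, initial conditions and disturbances.
Set
\begin{align*}
\tau_n &= t+n-d, & z_n(\tau) &= Q(\tau_n)z(\tau_n+\tau), & S_n &= Q(\tau_n)P^\top P'Q(\tau_n)^\top, & s_n &= d'-d,
\end{align*}
and $\epsilon_n = (|S_n-I_3|^2+s_n^2)^{1/2}$.
Then $\tau_n\geq n$, $s_n\in[0,\Delta]$ and
\begin{align}
\int_{-n}^n|S_nz_n(\tau-s_n)-z_n(\tau)|^2\td\tau < \epsilon_n^2/n,
\label{eq:counter}
\end{align}
so that $\epsilon_n>0$.
By \eqref{eq:imu_filter} and \eqref{eq:Q},
\begin{align*}
\ddot z_n(\tau)+l_p\dot z_n(\tau)+l_vz_n(\tau) = f(\tau_n+\tau)+O\big((1+|\tau|)/n\big).
\end{align*}
The signals $z_n,\dot z_n,\ddot z_n$ are uniformly bounded, and $f$ is bounded and uniformly continuous.
By the Arzel\`a--Ascoli theorem, along a subsequence $z_n\to z_*$, $\dot z_n\to\dot z_*$ and $f(\tau_n+\cdot)\to f_*$ uniformly on compact subsets of $\R$.
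Passing to the limit in the integrated equation gives $\ddot z_*+l_p\dot z_*+l_vz_*=f_*$.

Taking $t=\tau_n$ in \eqref{eq:excitation} shows that $f_*$ has no nontrivial symmetry in $\SO(3)\times[0,\Delta]$.
Every symmetry of $z_*$ is a symmetry of $f_*$, so $z_*$ has none either.
By \eqref{eq:counter}, every limit point of $(S_n,s_n)$ is a symmetry of $z_*$, and hence $\epsilon_n\to0$.
Along a further subsequence,
\begin{align*}
(S_n-I_3,\ s_n)/\epsilon_n \to (\omega^\times,q) \neq (0,0),
\end{align*}
where the first limit is skew-symmetric by \eqref{eq:identities}, $q\geq0$, and $q=0$ if $\Delta=0$.
Now
\begin{align*}
\frac{S_nz_n(\tau-s_n)-z_n(\tau)}{\epsilon_n} = \frac{S_n-I_3}{\epsilon_n}z_n(\tau-s_n) - \frac{s_n}{\epsilon_n}\dot z_n(\tau) + O(\epsilon_n)
\end{align*}
converges locally uniformly to $\omega^\times z_*-q\dot z_*$, which vanishes by \eqref{eq:counter}.
Consequently, $\exp(s\omega^\times)z_*(\tau-sq)$ has zero derivative in $s$.
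For small $s>0$, the pair $(\exp(s\omega^\times),sq)$ is then a nontrivial symmetry of $z_*$ in $\SO(3)\times[0,\Delta]$, a contradiction.
\end{proof}

In the remaining lemmas, $T$ and $\nu_0$ are those of Lemma~\ref{lem:excitation}.

\begin{lemma}\label{lem:window}
Let $\nu\leq\nu_0$ and $t\geq t_0$.
If $t \leq t'\leq t+T$ and there is no reset in $(t,t']$, then
\begin{align}
E(t')\leq C\big(E(t)+B(t)\big).
\label{eq:growth}
\end{align}
If there is no reset in $(t,t+T]$, then
\begin{align}
E(t)\leq C\Big(\int_t^{t+T}|e|^2\td\tau+B(t)\Big).
\label{eq:detect}
\end{align}
\end{lemma}

\begin{proof}
Between resets, $|\dot{\hat Q}|+|\dot{\hat\delta}|\leq C|e|$.
Hence $\dot E\leq C\sqrt E(|e|+\nu)\leq C(E+B)$, and Gr\"onwall's inequality gives \eqref{eq:growth}.
The same bound gives $|\hat x(\tau)-\hat Q(t)z(\tau-\hat\delta(t))|\leq C\int_t^\tau|e|$.
Combining this with \eqref{eq:regression}, for $\tau\in[t,t+T]$,
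\begin{align*}
|Q(t)z(\tau-\delta(t))-\hat Q(t)z(\tau-\hat\delta(t))|^2 \leq C\Big(B(t)+|e(\tau)|^2+\int_t^{t+T}|e|^2\Big).
\end{align*}
Integrating in $\tau$ and applying Lemma~\ref{lem:excitation} proves \eqref{eq:detect}.
\end{proof}

\begin{lemma}\label{lem:local}
There exist $\varepsilon_0>0$, $\alpha\in(0,\sigma)$ and $K_0\geq1$ such that, if $t_*\geq t_0$, $N(t_*)+\nu^2\leq\varepsilon_0$ and the observer follows \eqref{eq:flow} on $[t_*,t]$ with no reset in $(t_*,t]$, then
\begin{align*}
N(t)\leq K_0\big(\mathrm{e}^{-\alpha(t-t_*)}N(t_*)+\nu^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Take $\varepsilon_0\leq\min\{1,\nu_0^2\}$, so that $\nu\leq\nu_0$ and $B\leq1$ after $t_*$.
Let $\tilde R=Q\hat Q^\top$ and $\tilde\delta=\hat\delta-\delta$, and define
\begin{align*}
\Lyap := \frac1{4c}|\hat Q-Q|^2+\frac1{2k}\tilde\delta^2,
\end{align*}
which is bounded above and below by positive multiples of $E$.
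Since $\delta\in\calD$, the projection cannot increase $\tilde\delta\dot{\hat\delta}$.
The first identity in \eqref{eq:identities} then gives
\begin{align*}
\dot\Lyap &\leq -e^\top\chi+C\nu\sqrt E, &
\chi &:= \tfrac12(\tilde R-\tilde R^\top)\hat x+\tilde\delta\,\hat Q\dot z(t-\hat\delta).
\end{align*}
By the second identity and the bound on $\ddot z$,
\begin{align*}
Qz(t-\delta)-\hat x = (\tilde R-I_3)\hat x+Q\big(z(t-\delta)-z(t-\hat\delta)\big) = \chi+O(E).
\end{align*}
Thus $\chi=e+O(E+\sqrt B)$ by \eqref{eq:regression}, and
\begin{align*}
\dot\Lyap\leq-\tfrac12|e|^2+C\big(E^2+B+\sqrt{EB}\big).
\end{align*}
Integrate over a window $[\tau,\tau+T]\subset[t_*,t]$, using \eqref{eq:detect} for the first term and \eqref{eq:growth} for the others.
For some constant $c_1>0$,
\begin{align*}
\Lyap(\tau+T)\leq\Lyap(\tau)-c_1E(\tau)+C\big(E(\tau)^2+B(\tau)+\sqrt{E(\tau)B(\tau)}\big).
\end{align*}
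By Young's inequality, there exist $\varepsilon_*,C_*>0$ and $\kappa\in(0,1)$ such that
\begin{align*}
\Lyap(\tau)\leq\varepsilon_* \quad\Longrightarrow\quad \Lyap(\tau+T)\leq(1-\kappa)\Lyap(\tau)+C_*B(\tau).
\end{align*}
Reduce $\varepsilon_0$ so that $\Lyap(t_*)\leq\varepsilon_*$ and $C_*B(t_*)\leq\kappa\varepsilon_*$.
The premise then holds, by induction, at all times $t_*+iT\leq t$.
Choose $\alpha\in(0,\sigma)$ with $\mathrm{e}^{-\alpha T}>1-\kappa$.
Summing the recursion and using \eqref{eq:growth} between these times gives $E(\tau)+B(\tau)\leq C(\mathrm{e}^{-\alpha(\tau-t_*)}N(t_*)+\nu^2)$ on $[t_*,t]$.
A bound of the same form holds for $\eta$, since $\dot\eta\leq-\lambda\eta+C(E+B)$ and $\alpha<\lambda$.
\end{proof}

\begin{lemma}\label{lem:trial}
There exists $K_1\geq1$ such that, if $\nu\leq\nu_0$, every trial $j$ satisfies
\begin{align*}
N(t) &\leq K_1\big(w_j(t)+B(t)\big) &&\text{for all } t\in[t_j,t_{j+1}], \\
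w_j(t_{j+1}) &\leq K_1\big(|d_j-\delta(t_{j+1})|^2+B(t_{j+1})\big) &&\text{if } t_{j+1}<\infty.
\end{align*}
\end{lemma}

\begin{proof}
Since $\eta\leq w_j$ and $\beta\leq B$, the first inequality reduces to $E(t)\leq C(w_j(t)+B(t))$.
If $t<t_j+2T$, this holds because $E$ is bounded and $w_j(t)\geq h\,\mathrm{e}^{-2\lambda T}$.
Suppose that $t\geq t_j+2T$.

If there is no reset in $(t-T,t]$, then \eqref{eq:invariant} gives
\begin{align*}
\int_{t-T}^t|e|^2\td\tau \leq \mathrm{e}^{\lambda T}\eta(t) \leq \mathrm{e}^{\lambda T}w_j(t),
\end{align*}
and the bound follows from \eqref{eq:detect} and \eqref{eq:growth} on this window.

Otherwise, let $t'$ be the last reset in $(t-T,t]$.
It belongs to trial $j$, and $t'-T\geq t_j$.
By (R1) and \eqref{eq:invariant},
\begin{align*}
\int_{t'-T}^{t'}|x(\tau)-\hat Q(t')z(\tau-\hat\delta(t'))|^2\td\tau \leq \mathrm{e}^{\lambda T}J_j^*(t') \leq \mathrm{e}^{2\lambda T}w_j(t).
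\end{align*}
By \eqref{eq:regression}, the same integral with $(Q(t'),\delta(t'))$ in place of the estimate is at most $CB(t)$.
Lemma~\ref{lem:excitation} gives $E(t')\leq C(w_j(t)+B(t))$, and \eqref{eq:growth} carries this bound to time $t$.

For the second inequality, let $t=t_{j+1}$.
By (R2) and \eqref{eq:regression},
\begin{align*}
w_j(t) = J_j^*(t) \leq J_j(t,Q(t)) \leq C\int_{t_j}^t\mathrm{e}^{-\lambda(t-\tau)}\big(|d_j-\delta(t)|^2+B(\tau)+\nu^2(t-\tau)^2\big)\td\tau.
\end{align*}
The result follows from $B(\tau)\leq\mathrm{e}^{\sigma(t-\tau)}B(t)$ and $\sigma\leq\lambda/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benahmed et~al.(2024)]{benahmed2024}
S.~Benahmed, S.~Berkane, and T.~Hamel.
A generic observer design for inertial navigation systems using an LTV framework.
arXiv:2410.03846, 2024.

\bibitem[Berkane(2026)]{berkane2026}
S.~Berkane.
Aided inertial navigation systems: A tutorial using modern Lie group methods.
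arXiv:2603.07143, 2026.

\bibitem[Berkane et~al.(2016)]{berkane2016}
S.~Berkane, A.~Abdessameud, and A.~Tayebi.
On the design of globally exponentially stable hybrid attitude and gyro-bias observers.
arXiv:1605.05640, 2016.

\bibitem[Chong et~al.(2015)]{chong2015}
M.~S. Chong, D.~Ne\v{s}i\'c, R.~Postoyan, and L.~Kuhlmann.
Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework.
\emph{IEEE Transactions on Automatic Control}, 60(9), 2015.

\bibitem[Delama et~al.(2026)]{delama2026}
G.~Delama, M.~Scheiber, Y.~Ge, T.~Hamel, S.~Weiss, and R.~Mahony.
Galilean state estimation for inertial navigation systems with unknown time delay.
In \emph{Robotics: Science and Systems}, 2026. arXiv:2605.13266.

\bibitem[Fu and Barmish(1986)]{fu1986}
M.~Fu and B.~R. Barmish.
Adaptive stabilization of linear systems via switching control.
\emph{IEEE Transactions on Automatic Control}, 31(12), 1986.

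\bibitem[Hansen et~al.(2017)]{hansen2017}
J.~M. Hansen, T.~I. Fossen, and T.~A. Johansen.
Nonlinear observer design for GNSS-aided inertial navigation systems with time-delayed GNSS measurements.
\emph{Control Engineering Practice}, 60:39--50, 2017.

\bibitem[Kelly(2026a)]{kelly2026a}
J.~Kelly.
On the identifiability of aided inertial navigation under measurement delays: A geometric approach.
arXiv:2606.29123, 2026.

\bibitem[Kelly(2026b)]{kelly2026b}
J.~Kelly.
A sliding window filter on the Galilean group for consistent aided inertial navigation with unknown measurement delays.
arXiv:2608.29514, 2026.

\bibitem[Kelly et~al.(2021)]{kelly2021}
J.~Kelly, C.~Grebe, and M.~Giamou.
A question of time: Revisiting the use of recursive filtering for temporal calibration of multisensor systems.
In \emph{IEEE International Conference on Multisensor Fusion and Integration for Intelligent Systems}, 2021.

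\bibitem[Kelly et~al.(2026)]{kelly2026c}
J.~Kelly, P.~T. Kyaw, and M.~Giamou.
Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays.
arXiv:2607.03699, 2026.

\bibitem[Khosravian et~al.(2016)]{khosravian2016}
A.~Khosravian, J.~Trumpf, R.~Mahony, and T.~Hamel.
State estimation for invariant systems on Lie groups with delayed output measurements.
\emph{Automatica}, 68, 2016.

\bibitem[Kruk et~al.(2007)]{kruk2007}
{\L}.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve.
An explicit formula for the Skorokhod map on $[0,a]$.
\emph{Annals of Probability}, 35(5), 2007.

\bibitem[Markley(1988)]{markley1988}
F.~L. Markley.
Attitude determination using vector observations and the singular value decomposition.
\emph{Journal of the Astronautical Sciences}, 36(3), 1988.

\bibitem[M{\aa}rtensson(1985)]{martensson1985}
B.~M{\aa}rtensson.
The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization.
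\emph{Systems \& Control Letters}, 6(2), 1985.

\bibitem[Petri et~al.(2023)]{petri2023}
E.~Petri, R.~Postoyan, D.~Astolfi, D.~Ne\v{s}i\'c, and V.~Andrieu.
Hybrid multi-observer for improving estimation performance.
arXiv:2303.06936, 2023.

\bibitem[Qiu et~al.(2021)]{qiu2021}
K.~Qiu, T.~Qin, J.~Pan, S.~Liu, and S.~Shen.
Real-time temporal and rotational calibration of heterogeneous sensors using motion correlation analysis.
\emph{IEEE Transactions on Robotics}, 37(2), 2021.

\bibitem[van Goor et~al.(2023)]{vangoor2023}
P.~van Goor, T.~Hamel, and R.~Mahony.
Constructive equivariant observer design for inertial navigation.
\emph{IFAC-PapersOnLine}, 2023. arXiv:2308.11124.

\bibitem[van Goor et~al.(2024)]{vangoor2024}
P.~van Goor, P.~Wickramasinghe, M.~Hampsey, and R.~Mahony.
Constructive synchronous observer design for inertial navigation with delayed GNSS measurements.
\emph{European Journal of Control}, 2024.

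\bibitem[van Goor et~al.(2025)]{vangoor2025}
P.~van Goor, T.~Hamel, and R.~Mahony.
Synchronous observer design for inertial navigation systems with almost-global convergence.
\emph{Automatica}, 2025.

\bibitem[Wahba(1965)]{wahba1965}
G.~Wahba.
A least squares estimate of satellite attitude.
\emph{SIAM Review}, 7(3):409, 1965.

\bibitem[Wu and Pan(2013)]{wu2013}
Y.~Wu and X.~Pan.
Velocity/position integration formula part I: Application to in-flight coarse alignment.
\emph{IEEE Transactions on Aerospace and Electronic Systems}, 49(2), 2013.

\end{thebibliography}

\end{document}
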